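# An Orthogonality Proof of the Error Estimate for the Reduced Conjugate Gradient Basis Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the reduced conjugate gradient basis method for symmetric positive-definite problems with two affine terms. Li, Zikatanov and Zuo showed that the method converges at the conjugate gradient rate if the preconditioner is the exact inverse at a reference parameter and the offline and reference coefficients are not proportional. We give a self-contained proof of their theorem, with the same rate and constant, that involves no polynomial approximation. The Galerkin errors are orthogonal in one inner product, and their increments are orthogonal in another. The estimate follows by reversing every second sign in one weighted sum of the errors and applying the Pythagorean theorem.

**Key words.** reduced basis method, parametric PDEs, conjugate gradient method, Galerkin orthogonality, Kolmogorov width

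## 1. Introduction

In design, control and inverse problems, a discretized Partial Differential Equation (PDE) $\mathbb{A}(\mu)\mathbf{u}_\mu=\mathbf{f}$ has to be solved for many parameters $\mu\in\mathcal{P}$. A *Reduced Basis Method* builds a small subspace offline and computes an approximation $\hat{\mathbf{u}}_\mu$ in that subspace online (cf. [11]). In the *Reduced Conjugate Gradient Basis Method* (RCGBM) of Li, Zikatanov and Zuo [9], the subspace is spanned by $m$ search directions of one Preconditioned Conjugate Gradient (PCG) run at a parameter $\mu_1$.

Suppose that $\mathbb{A}(\mu)=\theta_1(\mu)\mathbb{A}_1+\theta_2(\mu)\mathbb{A}_2$ is symmetric and positive-definite (SPD), that the preconditioner is $\mathbb{B}=\mathbb{A}(\mu_0)^{-1}$, and that $\theta=(\theta_1,\theta_2)$ takes linearly independent values at $\mu_0$ and $\mu_1$. The main result of that paper, [9, Theorem 2.3], is the estimate

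$$
\|\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu\|_{\mathbb{A}(\mu)}\le 2q^m\|\mathbf{u}_\mu\|_{\mathbb{A}(\mu)},\qquad q=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1},
\tag{1.1}
$$

where $\kappa$ is the condition number of $\mathbb{B}\mathbb{A}(\mu)$.

Two kinds of arguments are available for bounds of this type. The first is polynomial approximation. The proof in [9] shows that the Krylov subspace does not depend on $\mu$, identifies $\hat{\mathbf{u}}_\mu$ with a PCG iterate, and quotes the classical PCG estimate (cf. [2, 12]). The proof of that estimate writes the error as a polynomial in $\mathbb{B}\mathbb{A}(\mu)$ applied to $\mathbf{u}_\mu$. It then diagonalizes $\mathbb{B}\mathbb{A}(\mu)$ to reach a min-max problem on an interval, and estimates a Chebyshev polynomial both on and off that interval.

The second kind comes from convex optimization. The potential functions of Karimi and Vavasis [7, 8] and the duality gap of Diakonikolas and Orecchia [3] avoid polynomials. However, their bounds on the squared error contract by $1-\kappa^{-1/2}$ or $(1+\kappa^{-1/2})^{-1}$ per step. Since (1.1) requires the factor $q^2\approx1-4\kappa^{-1/2}$, these bounds do not imply it.

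In this work, we prove (1.1), under the assumptions above, from Galerkin orthogonality alone. The errors at levels $0,\ldots,m$ are orthogonal in a residual inner product, so changing signs in a linear combination of them preserves its residual norm. Its energy norm therefore changes by a factor of at most $\sqrt\kappa$. For geometric weights, this single inequality is already the desired estimate. The proof needs no Krylov subspace identity, no polynomial in a matrix, no eigenvector expansion and no property of Chebyshev polynomials.

The two orthogonality relations go back to Hestenes and Stiefel [6], and the affine identity (2.6) below is the observation behind [9, Lemma 2.2]. Comparing $v+w$ with $v-w$ for one orthogonal pair is a familiar route to the inequalities of Wielandt and Kantorovich (cf. [1, 10]), which settle the case $m=1$. Drori and Taylor [4] derived worst-case bounds in convex minimization from orthogonality relations. To our knowledge, the $m$-step sign change in Lemma 2.1 is new.

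In Section 2, we prove (1.1) and apply the same argument to the Kolmogorov width of the corresponding solution manifold in a Hilbert space. In Section 3, which is independent of the main proof, we record short versions of known arguments for the two nonsymmetric estimates in [9].

## 2. Parametric Elliptic Problems

Let $(\bullet,\bullet)$ be the Euclidean inner product on $\mathbb{R}^n$. For an SPD matrix $\mathbb{M}$, we write $(\mathbf{v},\mathbf{w})_{\mathbb{M}}=(\mathbb{M}\mathbf{v},\mathbf{w})$ and denote the induced norm by $\|\bullet\|_{\mathbb{M}}$. We consider

$$
\mathbb{A}(\mu)\mathbf{u}_\mu=\big(\theta_1(\mu)\mathbb{A}_1+\theta_2(\mu)\mathbb{A}_2\big)\mathbf{u}_\mu=\mathbf{f},
\tag{2.1}
$$

where $\mathbb{A}(\mu)$ is SPD for every $\mu\in\mathcal{P}$. The method of [9] is recalled below, and exact arithmetic is assumed throughout.

> **Algorithm 2.1.** ${\rm RCGBM}(\mathbb{B},\mathcal{P},\mu_0,\mu_1,m)$
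>
> **Input:** $\mu_0,\mu_1\in\mathcal{P}$, an integer $m\ge1$, and $\mathbb{B}=\mathbb{A}(\mu_0)^{-1}$.
>
> **Offline Stage:** start from $\mathbf{r}_0=\mathbf{f}$, $\mathbf{p}_0=\mathbf{z}_0=\mathbb{B}\mathbf{f}$. For $k=1,\ldots,m-1$, compute
> $$\alpha_k=\frac{(\mathbf{r}_{k-1},\mathbf{z}_{k-1})}{(\mathbb{A}(\mu_1)\mathbf{p}_{k-1},\mathbf{p}_{k-1})},\qquad \mathbf{r}_k=\mathbf{r}_{k-1}-\alpha_k\mathbb{A}(\mu_1)\mathbf{p}_{k-1},\qquad \mathbf{z}_k=\mathbb{B}\mathbf{r}_k,$$
> $$\beta_k=\frac{(\mathbf{r}_k,\mathbf{z}_k)}{(\mathbf{r}_{k-1},\mathbf{z}_{k-1})},\qquad \mathbf{p}_k=\mathbf{z}_k+\beta_k\mathbf{p}_{k-1}.$$
> Put $\mathcal{K}_0=\{\mathbf{0}\}$ and $\mathcal{K}_k={\rm Span}\{\mathbf{p}_0,\ldots,\mathbf{p}_{k-1}\}$ for $1\le k\le m$.
>
> **Online Stage:** return the $\hat{\mathbf{u}}_\mu\in\mathcal{K}_m$ with $(\mathbb{A}(\mu)\hat{\mathbf{u}}_\mu,\mathbf{v})=(\mathbf{f},\mathbf{v})$ for all $\mathbf{v}\in\mathcal{K}_m$.

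If some $\mathbf{p}_k$ vanishes, the loop stops and the later directions are set to zero. Since $\mathbf{r}_k=\mathbf{0}$ forces $\mathbf{p}_k=\mathbf{0}$, every executed step is well defined and has $\alpha_k>0$.

### 2.1. Convergence of the RCGBM

The rate of convergence comes from the following lemma on two inner products.

**Lemma 2.1.** *Let $\|\bullet\|$ and $|\bullet|$ be norms induced by inner products on a real vector space. Assume that for some $\lambda>0$ and $\kappa\ge1$,*

$$
\lambda\|v\|^2\le|v|^2\le\kappa\lambda\|v\|^2\quad\text{for all }v.
\tag{2.2}
$$

*Let $m\ge1$, and let the vectors $e_0,\ldots,e_m$ and their increments $w_j=e_j-e_{j+1}$ satisfy:*

*(a) $e_0,\ldots,e_m$ are pairwise orthogonal with respect to $|\bullet|$;*

*(b) $w_0,\ldots,w_{m-1},e_m$ are pairwise orthogonal with respect to $\|\bullet\|$.*

*Then, with $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,*

$$
\|e_m\|\le\frac{2q^m}{1+q^{2m}}\|e_0\|.
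$$

*Proof.* We may assume $\kappa>1$, since the case $\kappa=1$ follows by letting $\kappa\downarrow1$. For $x=\pm q$, set

$$
v(x)=e_0+\sum_{k=1}^{m-1}(x^{-k}+x^{k})e_k+\frac{x^{-m}+x^{m}}{2}\,e_m.
$$

The vectors $v(q)$ and $v(-q)$ differ only in the signs of the odd terms, so $|v(q)|=|v(-q)|$ by (a). It follows from (2.2) and $\sqrt\kappa=(1+q)/(1-q)$ that

$$
(1-q)^2\|v(q)\|^2\le(1+q)^2\|v(-q)\|^2.
\tag{2.3}
$$

Now substitute $e_k=w_k+\cdots+w_{m-1}+e_m$ into $v(x)$. The coefficient of $w_j$ is the geometric sum $x^{-j}+\cdots+x^j$, and that of $e_m$ is $\frac{1+x}{2}(x^{-m}+\cdots+x^{m-1})$. Hence

$$
(1-x)v(x)=\sum_{j=0}^{m-1}(x^{-j}-x^{j+1})w_j+\frac{1+x}{2}(x^{-m}-x^m)e_m.
$$

By (b) and the identity $(a+b)^2-(a-b)^2=4ab$, the right-hand side of (2.3) minus its left-hand side equals

$$
4q\sum_{j=0}^{m-1}\|w_j\|^2-q\,(q^{-m}-q^m)^2\|e_m\|^2.
\tag{2.4}
$$

This quantity is nonnegative, and $\sum_j\|w_j\|^2=\|e_0\|^2-\|e_m\|^2$ by (b). Therefore $(q^{-m}+q^m)^2\|e_m\|^2\le4\|e_0\|^2$. ∎

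It remains to check that the Galerkin errors of the RCGBM satisfy (a) and (b).

**Theorem 2.2.** *Let $\mathbb{A}(\mu)$ in (2.1) be SPD on $\mathcal{P}$, let $\mathbb{B}=\mathbb{A}(\mu_0)^{-1}$, and assume*

$$
\theta_1(\mu_0)\theta_2(\mu_1)-\theta_2(\mu_0)\theta_1(\mu_1)\neq0.
\tag{2.5}
$$

*For $\mu\in\mathcal{P}$, let $\kappa(\mu)$ be the ratio of the largest to the smallest eigenvalue of $\mathbb{B}\mathbb{A}(\mu)$, and let $q=(\sqrt{\kappa(\mu)}-1)/(\sqrt{\kappa(\mu)}+1)$. Then the output of Algorithm 2.1 satisfies*

$$
\|\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu\|_{\mathbb{A}(\mu)}\le\frac{2q^m}{1+q^{2m}}\|\mathbf{u}_\mu\|_{\mathbb{A}(\mu)}\le2q^m\|\mathbf{u}_\mu\|_{\mathbb{A}(\mu)}.
$$

*Proof.* Write $\mathbb{A}=\mathbb{A}(\mu)$ and $\mathbb{T}=\mathbb{B}\mathbb{A}$. By (2.5), there are scalars $s_0,s_1$ with $\theta(\mu)=s_0\theta(\mu_0)+s_1\theta(\mu_1)$, and thus

$$
\mathbb{T}=s_0\mathbb{I}+s_1\mathbb{B}\mathbb{A}(\mu_1).
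\tag{2.6}
$$

Each executed step of the algorithm gives $\mathbb{B}\mathbb{A}(\mu_1)\mathbf{p}_{k-1}=(\mathbf{z}_{k-1}-\mathbf{z}_k)/\alpha_k\in\mathcal{K}_{k+1}$. Together with (2.6) and $\mathbb{B}\mathbf{f}=\mathbf{p}_0$, this shows that

$$
\mathbb{B}\mathbf{f}-\mathbb{T}\mathbf{v}\in\mathcal{K}_{k+1}\quad\text{for all }\mathbf{v}\in\mathcal{K}_k,\quad 0\le k<m.
\tag{2.7}
$$

We apply Lemma 2.1 with $\|\mathbf{v}\|=\|\mathbf{v}\|_{\mathbb{A}}$ and with the norm $|\mathbf{v}|$ induced by the inner product $(\mathbb{T}\mathbf{v},\mathbf{w})_{\mathbb{A}}=(\mathbb{B}\mathbb{A}\mathbf{v},\mathbb{A}\mathbf{w})$. Since $\mathbb{T}$ is self-adjoint in $(\bullet,\bullet)_{\mathbb{A}}$, its Rayleigh quotient $|\mathbf{v}|^2/\|\mathbf{v}\|^2$ lies between its extreme eigenvalues. This is (2.2) with $\kappa=\kappa(\mu)$.

For $0\le k\le m$, let $\hat{\mathbf{u}}^k$ be the $\mathbb{A}$-orthogonal projection of $\mathbf{u}_\mu$ onto $\mathcal{K}_k$, and put $\mathbf{e}_k=\mathbf{u}_\mu-\hat{\mathbf{u}}^k$. Then $\mathbf{e}_0=\mathbf{u}_\mu$, $\mathbf{e}_m=\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu$, and $\mathbf{e}_k$ is $\mathbb{A}$-orthogonal to $\mathcal{K}_k$.

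For $k<l\le m$, (2.7) gives $\mathbb{T}\mathbf{e}_k=\mathbb{B}\mathbf{f}-\mathbb{T}\hat{\mathbf{u}}^k\in\mathcal{K}_l$. Hence $(\mathbb{T}\mathbf{e}_k,\mathbf{e}_l)_{\mathbb{A}}=0$, which is (a). The increment $\mathbf{e}_j-\mathbf{e}_{j+1}=\hat{\mathbf{u}}^{j+1}-\hat{\mathbf{u}}^j$ lies in $\mathcal{K}_{j+1}$. It is therefore $\mathbb{A}$-orthogonal to $\mathbf{e}_{j+1},\ldots,\mathbf{e}_m$ and to all later increments, which is (b). Lemma 2.1 now gives the estimate. ∎

**Remark 2.3.** Theorem 2.2 contains [9, Theorem 2.3], where parameters $\mu$ with $\theta(\mu)$ proportional to $\theta(\mu_0)$ are excluded. The factor $2q^m/(1+q^{2m})$ is the one in the refined form of the classical PCG bound. Indeed, $(q^{-k}+q^k)/2$ is the value of the $k$-th Chebyshev polynomial at $(\kappa+1)/(\kappa-1)$. The proof does not use this fact. The weights serve only to make the coefficient of $\|w_j\|^2$ in (2.4) independent of $j$.

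### 2.2. Kolmogorov Width

Lemma 2.1 does not require finite dimension. It therefore yields [9, Corollary 2.4] without the spectral theorem for bounded operators.

Let $\mathcal{H}$ be a real Hilbert space, $f\in\mathcal{H}^*$, and $a_\mu=\theta_1(\mu)a_1+\theta_2(\mu)a_2$ with symmetric bilinear forms $a_1,a_2$. Let $u_\mu$ solve $a_\mu(u_\mu,v)=f(v)$ for all $v\in\mathcal{H}$. The Kolmogorov $m$-width of $\mathcal{M}=\{u_\mu:\mu\in\mathcal{P}\}$ is

$$
d_m(\mathcal{M})_{\mathcal{H}}=\inf_{\dim V\le m}\ \sup_{\mu\in\mathcal{P}}\ \inf_{v\in V}\|u_\mu-v\|_{\mathcal{H}}.
$$

**Corollary 2.4.** *Assume $a_\mu(v,w)\le c_1\|v\|_{\mathcal{H}}\|w\|_{\mathcal{H}}$ and $a_\mu(v,v)\ge c_2\|v\|^2_{\mathcal{H}}$ for all $\mu\in\mathcal{P}$ and $v,w\in\mathcal{H}$, where $c_1\ge c_2>0$. Then for $m\ge1$,*

$$
d_m(\mathcal{M})_{\mathcal{H}}\le\frac{2}{c_2}\left(\frac{c_1/c_2-1}{c_1/c_2+1}\right)^m\|f\|_{\mathcal{H}^*}.
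$$

*Proof.* Choose $\mu_0,\mu_1\in\mathcal{P}$ such that every $\theta(\mu)$ lies in the span of $\theta(\mu_0)$ and $\theta(\mu_1)$. Let $A(\mu):\mathcal{H}\to\mathcal{H}^*$ be the operator of $a_\mu$, and put $B=A(\mu_0)^{-1}$ and $T=BA(\mu)$. The spaces

$$
\mathcal{K}_k={\rm Span}\{(BA(\mu_1))^jBf:0\le j<k\}
$$

do not depend on $\mu$, and they satisfy (2.7) by (2.6). Hence (a) and (b) hold as before, with $\|v\|^2=a_\mu(v,v)$ and $|v|^2=a_\mu(Tv,v)=a_{\mu_0}(Tv,Tv)$.

By the Cauchy–Schwarz inequality,

$$
|v|^2=\sup_{w\ne0}\frac{a_\mu(v,w)^2}{a_{\mu_0}(w,w)},\qquad \|v\|^2=\sup_{w\ne0}\frac{a_\mu(v,w)^2}{a_\mu(w,w)}.
$$

The ratio of the two denominators lies in $[c_2/c_1,c_1/c_2]$, so (2.2) holds with $\kappa=(c_1/c_2)^2$. The claim follows from Lemma 2.1 and the bounds $\|e_m\|_{\mathcal{H}}\le c_2^{-1/2}\|e_m\|$ and $\|u_\mu\|\le c_2^{-1/2}\|f\|_{\mathcal{H}^*}$. ∎

## 3. Nonsymmetric and Indefinite Problems

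For completeness, we include the companion estimates [9, Theorems 3.1 and 3.2]. No novelty is claimed in this section.

We keep $\mathbb{B}=\mathbb{A}(\mu_0)^{-1}$, $\mathbb{T}=\mathbb{B}\mathbb{A}(\mu)$ and (2.5), but only assume that $\mathbb{A}(\mu)$ is invertible. As in the proofs in [9], the reduced spaces are taken to be

$$
\mathcal{K}_k={\rm Span}\{(\mathbb{B}\mathbb{A}(\mu_1))^j\mathbb{B}\mathbf{f}\}_{0\le j<k},\qquad
\mathcal{L}_k={\rm Span}\{(\mathbb{B}^t\mathbb{A}(\mu_1)^t)^j\mathbb{B}^t\mathbf{r}_0^*\}_{0\le j<k},
$$

where $\mathbf{r}_0^*$ is a fixed vector. The offline GMRES and BiCG iterations of [9] generate these spaces provided that they neither stagnate nor break down. Identity (2.6) again implies (2.7). The same identity holds for $\mathbb{B}^t\mathbb{A}(\mu)^t$ and $\mathbb{B}^t\mathbb{A}(\mu_1)^t$, so replacing $\mu_1$ by $\mu$ changes neither space when $s_1\neq0$.

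### 3.1. GMRES-type Reduced Basis

The following is Elman's field-of-values bound [5]. The sign condition $\gamma\ge0$ is implicit in [9].

**Theorem 3.1.** *Let $\mathbb{M}$ be SPD, $\gamma\ge0$ and $\Gamma>0$. Assume $(\mathbb{T}\mathbf{v},\mathbf{v})_{\mathbb{M}}\ge\gamma\|\mathbf{v}\|_{\mathbb{M}}^2$ and $\|\mathbb{T}\mathbf{v}\|_{\mathbb{M}}\le\Gamma\|\mathbf{v}\|_{\mathbb{M}}$ for all $\mathbf{v}$. If $\hat{\mathbf{u}}_\mu$ minimizes $\|\mathbb{B}\mathbf{f}-\mathbb{T}\mathbf{v}\|_{\mathbb{M}}$ over $\mathbf{v}\in\mathcal{K}_m$, then*

$$
\|\mathbb{T}(\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu)\|_{\mathbb{M}}\le(1-\gamma^2/\Gamma^2)^{m/2}\|\mathbb{B}\mathbf{f}\|_{\mathbb{M}}.
$$

*Proof.* Let $\omega=\gamma/\Gamma^2$, $\mathbf{v}_0=\mathbf{0}$ and $\mathbf{v}_{k+1}=\mathbf{v}_k+\omega(\mathbb{B}\mathbf{f}-\mathbb{T}\mathbf{v}_k)$. By (2.7), $\mathbf{v}_m\in\mathcal{K}_m$, and its residual is $(\mathbb{I}-\omega\mathbb{T})^m\mathbb{B}\mathbf{f}$. Expanding the square gives $\|\mathbb{I}-\omega\mathbb{T}\|_{\mathbb{M}}^2\le1-2\omega\gamma+\omega^2\Gamma^2=1-\gamma^2/\Gamma^2$. ∎

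### 3.2. BiCG-type Reduced Basis

The next bound is due to Xu and Zikatanov [14]. The rescaling in the proof is a standard device for the norm identity of oblique projections (cf. [13]).

**Theorem 3.2.** *Let $\mathbb{M},\mathbb{M}'$ be SPD and $\alpha,\beta>0$. Assume $(\mathbb{A}(\mu)\mathbf{w},\mathbf{y})\le\alpha\|\mathbf{w}\|_{\mathbb{M}}\|\mathbf{y}\|_{\mathbb{M}'}$ for all $\mathbf{w},\mathbf{y}$, and*

$$
\sup_{\mathbf{0}\ne\mathbf{y}\in\mathcal{L}_m}\frac{(\mathbb{A}(\mu)\mathbf{w},\mathbf{y})}{\|\mathbf{y}\|_{\mathbb{M}'}}\ge\beta\|\mathbf{w}\|_{\mathbb{M}}\quad\text{for all }\mathbf{w}\in\mathcal{K}_m.
$$

*If $\hat{\mathbf{u}}_\mu\in\mathcal{K}_m$ satisfies $(\mathbb{A}(\mu)\hat{\mathbf{u}}_\mu,\mathbf{y})=(\mathbf{f},\mathbf{y})$ for all $\mathbf{y}\in\mathcal{L}_m$, then*

$$
\|\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu\|_{\mathbb{M}}\le\frac{\alpha}{\beta}\inf_{\mathbf{v}\in\mathcal{K}_m}\|\mathbf{u}_\mu-\mathbf{v}\|_{\mathbb{M}}.
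$$

*Proof.* We may assume $\mathbf{f}\neq\mathbf{0}$, so that $\mathcal{K}_m\ne\{\mathbf{0}\}$ and $\alpha\ge\beta$. Fix $\mathbf{v}\in\mathcal{K}_m$, and put $\mathbf{e}=\mathbf{u}_\mu-\hat{\mathbf{u}}_\mu$ and $\mathbf{w}=\hat{\mathbf{u}}_\mu-\mathbf{v}$. If either vector vanishes, the bound for this $\mathbf{v}$ is immediate.

Otherwise, let $\tau=\|\mathbf{w}\|_{\mathbb{M}}^2/\|\mathbf{e}\|_{\mathbb{M}}^2$. Expanding both sides shows that $\|\mathbf{w}+\tau\mathbf{e}\|_{\mathbb{M}}^2=\tau\|\mathbf{e}+\mathbf{w}\|^2_{\mathbb{M}}$. Since $(\mathbb{A}(\mu)\mathbf{e},\mathbf{y})=0$ for $\mathbf{y}\in\mathcal{L}_m$, the two assumptions give

$$
\beta\|\mathbf{w}\|_{\mathbb{M}}\le\alpha\|\mathbf{w}+\tau\mathbf{e}\|_{\mathbb{M}}=\alpha\frac{\|\mathbf{w}\|_{\mathbb{M}}}{\|\mathbf{e}\|_{\mathbb{M}}}\|\mathbf{u}_\mu-\mathbf{v}\|_{\mathbb{M}}.
$$

Dividing by $\|\mathbf{w}\|_{\mathbb{M}}$ yields the claim. ∎

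## References

[1] F. L. Bauer and A. S. Householder, *Some inequalities involving the Euclidean condition of a matrix*, Numer. Math., 2 (1960), pp. 308–311.

[2] J. W. Daniel, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

[3] J. Diakonikolas and L. Orecchia, *Conjugate gradients and accelerated methods unified: The approximate duality gap view*, arXiv:1907.00289, 2019.

[4] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: A constructive approach*, Math. Program., 184 (2020), pp. 183–220.

[5] H. C. Elman, *Iterative Methods for Large, Sparse, Nonsymmetric Systems of Linear Equations*, Ph.D. thesis, Yale University, 1982.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[7] S. Karimi and S. A. Vavasis, *A unified convergence bound for conjugate gradient and accelerated gradient*, arXiv:1605.00320, 2016.

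[8] S. Karimi and S. A. Vavasis, *A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent*, arXiv:1712.09498, 2017.

[9] Y. Li, L. T. Zikatanov, and C. Zuo, *Reduced Krylov basis methods for parametric partial differential equations*, arXiv:2405.07139, 2024.

[10] M. Lin and G. Sinnamon, *The generalized Wielandt inequality in inner product spaces*, arXiv:1201.6294, 2012.

[11] A. Quarteroni, A. Manzoni, and F. Negri, *Reduced Basis Methods for Partial Differential Equations: An Introduction*, Springer, 2016.

[12] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[13] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.

[14] J. Xu and L. Zikatanov, *Some observations on Babuška and Brezzi theories*, Numer. Math., 94 (2003), pp. 195–202.
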